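# Discontinuous Local Moduli of Convexity of Bregman Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Butnariu, Iusem and Burachik conjectured that the local modulus of convexity $\nu_f(x,\cdot)$ of a Bregman function $f$ is continuous from the left. We disprove this for functions which are finite on the whole space, and we determine the extent of the failure for such functions. In every infinite dimensional, separable, uniformly convex and uniformly smooth Banach space, the sets of points $x$ with a discontinuous modulus are exactly the countable sets. In $\ell^p$ and $\mathcal L^p([0,1])$, $1<p<\infty$, the discontinuity sets of a single modulus are exactly the countable sets bounded away from zero. In an arbitrary separable reflexive space the exceptional points form a meager and Haar null set whose size depends on the norm. There are norms on $\ell^2$, arbitrarily close to the usual one, for which this set is always empty, and others for which it can contain any $\sigma$-compact set.

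**Keywords:** Bregman function, Local modulus of convexity, Totally convex function, Regularly convex function, Chebyshev center, Uniformly convex space.

## 1 Introduction

**1.1** Let $B\ne\{0\}$ be a real, separable, reflexive Banach space. We call a function $f:B\to\mathbb R$ *admissible* if it is convex, continuous and Gâteaux differentiable. Its *Bregman distance* and its *local modulus of convexity*, also known as the modulus of total convexity, are

$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,\qquad \nu_f(x,t)=\inf\{D_f(y,x):\|y-x\|=t\}.$$

The modulus is the best function for turning a bound on $D_f(y,x)$ into a bound on $\|y-x\|$. This explains its role in the analysis of Bregman projection methods (see [4], [5], [6]).

The function $\nu_f(x,\cdot)$ is nondecreasing and continuous from the right. We say that $(x,t)\in B\times(0,\infty)$ is a *jump* of $f$ if $\nu_f(x,t-)<\nu_f(x,t)$. The *exceptional set* of $f$ is

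$$E_f=\{x\in B:\nu_f(x,\cdot)\text{ is not continuous on }[0,\infty)\}.$$

**1.2** Continuity from the right goes back to Butnariu, Censor and Reich [3]. In their work on stochastic convex feasibility problems, Butnariu, Iusem and Burachik proved continuity from the left in finite dimension [5, Lemma 2.5]. They conjectured it for all Bregman functions [5, Section 6.2].

The conjecture is stated there for the "upper" modulus, in which $y$ is restricted to the interior of the domain of $f$. Read literally, it fails for a trivial reason when the domain has a boundary: for $y^2$ on $[-1,1]$, the upper modulus at $0$ becomes infinite at $t=1$. We therefore consider only functions which are finite on all of $B$. For them, both moduli of [5] equal $\nu_f$.

Later work related total convexity to uniform convexity and to the geometry of $B$ ([6], [7], [14], [15]), and gave estimates for powers of the norm [16]. We know of no answer in the literature to the question of *whether the modulus of a finite Bregman function can jump*. If it can, a second question arises: *At how many points, and at how many radii?*

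**1.3** Our purpose is to answer both questions. The main results are the following.

* If $B$ is infinite dimensional, uniformly convex and uniformly smooth, then a subset of $B$ is the exceptional set of a Bregman function if and only if it is countable. The function can be chosen of class $C^1$ (Theorem 4.3).
* If $B$ is $\ell^p$ or $\mathcal L^p([0,1])$, $1<p<\infty$, and $q=p/(p-1)$, then $m(t)t^q$ is the modulus at $0$ of a Bregman function whenever $m$ is positive, nondecreasing, continuous from the right and constant near $0$ (Theorem 5.1). This identifies all possible sets of jump radii at one point (Corollary 5.2). In $\ell^p$ the exponent $q$ cannot be lowered (Proposition 5.3).
* In every separable reflexive space, $E_f$ is meager and Haar null (Theorem 3.3). Among those spaces which carry a Bregman function, we characterize the ones in which $E_f$ is always empty and the ones in which it is always countable (Theorem 6.1). Arbitrarily small changes of the norm of $\ell^2$ can make the conjecture true, or make it fail on any prescribed $\sigma$-compact set (Theorem 6.2).

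**1.4** The proofs rest on one observation. If $(x,t)$ is a jump, then the functionals which norm the nearly minimizing directions at radii slightly below $t$ tend weakly to zero. This forces $x$ to be a Chebyshev center of one of countably many sets, and it also shows how to build examples.

Several tools are borrowed. Weakly null functionals and locally finite sums are a classical means of producing continuous convex functions which are unbounded on a ball; see Borwein, Fitzpatrick and Vanderwerff [2]. Unboundedness alone does not produce a jump, as Theorem 6.2(i) shows. Our uniqueness argument for centers is the one used by Garkavi [10] for Chebyshev centers and by Edelstein [9] for asymptotic centers. The smoothing in Section 5 is a variant of averaging over a Hilbert cube (cf. [1, Chapter 6]). The norm in Theorem 6.2(ii) is due to R. C. James (see [11]).

**1.5** Section 2 collects the basic facts. Section 3 bounds the size of the exceptional set. Sections 4 and 5 contain the two constructions. Section 6 examines the role of the norm, and Section 7 comments on the consequences for the algorithms of [5].

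## 2 Bregman functions and their moduli

**2.1** We write $\mathbb B(x,t)$ for the closed ball and $\mathbb S(x,t)$ for the sphere with center $x$ and radius $t$. Countable sets may be finite or empty.

Following [5], an admissible function $f$ is a *Bregman function* if it is strictly convex and has these two properties:

* All sublevel sets of the functions $D_f(\cdot,x)$ and $D_f(y,\cdot)$ are bounded.
* If $\{x^k\}$ is bounded and $D_f(y^k,x^k)\to0$, then $\|y^k-x^k\|\to0$.

We use freely the following standard facts (see [13]). A finite lower semicontinuous convex function on $B$ is continuous. A convex function which is bounded on bounded sets is Lipschitz on bounded sets. A Fréchet differentiable convex function is of class $C^1$. We need three more.

(F1) *The sum of a Bregman function $f_0$ and an admissible function $g$ is a Bregman function.* Indeed, $D_{f_0+g}\ge D_{f_0}$.

(F2) *If $B$ is uniformly convex and smooth and $r>1$, then $f=\|\cdot\|^r$ is a Bregman function.* The inequality

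$$D_f(y,x)\ge\|y\|^r-r\|x\|^{r-1}\|y\|+(r-1)\|x\|^r$$

gives the first property, and the boundedness of $\{y^k\}$ in the second. The second then follows from $D_f(y,x)\ge f(x)+f(y)-2f(\frac{x+y}2)$, because $f$ is uniformly convex on bounded sets [17, Theorem 2].

(F3) *The space $B$ has an equivalent Fréchet smooth norm $|\cdot|\ge\|\cdot\|$* (see [8, Chapter II]). Let $d(y,K)$ be the distance, in this norm, from $y$ to a nonempty closed convex set $K$. Then $d(\cdot,K)^2$ is convex and bounded on bounded sets. It is also of class $C^1$, since at each $y$ it is touched from above by $|\cdot-w|^2$, where $w$ is a point of $K$ nearest to $y$.

**2.2** Part (i) of the next result is known [3]. We include its short proof.

**Lemma.** *Let $f$ be admissible.*

*(i) For each $x$, the function $\nu_f(x,\cdot)$ is finite, nondecreasing and continuous from the right, and $\nu_f(x,t)/t$ is nondecreasing on $(0,\infty)$.*

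*(ii) There is $r>0$ such that every jump $(x,t)$ has $t>r$. If $f$ is bounded on bounded sets, then it has no jumps.*

**Proof.** For a unit vector $u$, the function $h_u(t)=D_f(x+tu,x)$ is convex, continuous and nonnegative, and $h_u(0)=0$. So $h_u(t)$ and $h_u(t)/t$ are nondecreasing for $t>0$. The infimum $\nu_f(x,\cdot)=\inf_u h_u$ inherits this and is upper semicontinuous. This proves (i).

If $f$ is bounded above on $\mathbb B(x,2r)$, then the functions $h_u$ have a common Lipschitz constant on $[0,r]$, so there is no jump $(x,t)$ with $t\le r$. Choose $r$ so that $f$ is bounded on $\mathbb B(0,4r)$. Since $2f(x+v)\le f(2x)+f(2v)$, this $r$ works for all $x$. If $f$ is bounded on bounded sets, every $r$ works. ∎

## 3 Flat centers and the size of the exceptional set

**3.1** We say that $x$ is a *flat center*, with *radius* $t>0$, of a sequence $\{y^n\}$ in $B$ if $\|y^n-x\|\to t$ and, for all indices $n_k$ and functionals $\xi_k\in B^*$,

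$$n_k\to\infty,\quad \|\xi_k\|\le1,\quad \langle\xi_k,y^{n_k}-x\rangle\to t\quad\Longrightarrow\quad \xi_k\to0\text{ weakly}.\tag{1}$$

This property is preserved when we pass to a subsequence, or add to $\{y^n\}$ a sequence which tends to zero in norm. It is also compatible with translations and dilations.

**Lemma.** *Let $x$ be a flat center of $\{y^n\}$ with radius $t$.*

*(i) For every $z\in B$ we have $\liminf_n\|y^n-z\|\ge t$.*

*(ii) If $x'$ is also a flat center of $\{y^n\}$, then every point of the segment $[x,x']$ is a flat center with radius $t$.*

*(iii) If $B$ is uniformly convex, then $x$ is the only flat center of $\{y^n\}$.*

**Proof.** (i) Let $\xi_n$ be a unit functional which norms $y^n-x$. Then $\|y^n-z\|\ge\|y^n-x\|+\langle\xi_n,x-z\rangle$, and the last term tends to zero by (1).

(ii) By (i), applied to both centers, their radii are equal. Let $z=(1-\lambda)x+\lambda x'$ with $0<\lambda<1$. Convexity of the norm and (i) give $\|y^n-z\|\to t$.

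Suppose that $n_k\to\infty$, $\|\xi_k\|\le1$ and $\langle\xi_k,y^{n_k}-z\rangle\to t$. The last sequence is a fixed convex combination of $\langle\xi_k,y^{n_k}-x\rangle$ and $\langle\xi_k,y^{n_k}-x'\rangle$. Each of these has upper limit at most $t$, so both tend to $t$. By (1), $\xi_k\to0$ weakly.

(iii) If $x'$ is a flat center, then by (ii) the norms of $y^n-x$, of $y^n-x'$ and of their average all tend to $t$. Uniform convexity gives $x=x'$. ∎

**3.2** Flat centers arise from convex functions as follows.

**Lemma.** *Let $h:B\to\mathbb R$ be convex, $a<b$ and $t>0$. Suppose that $h(x)<b$ and that $h\ge b$ on $\mathbb S(x,t)$. Then $\{h<b\}\subseteq\mathbb B(x,t)$. If, in addition, $h(y^n)\le a$ for large $n$ and $\|y^n-x\|\to t$, then $x$ is a flat center of $\{y^n\}$.*

**Proof.** The convex set $\{h<b\}$ contains $x$ and misses the sphere, so it lies in the ball.

Fix $v\in B$ and choose $\lambda\in(0,1)$ with $(1-\lambda)a+\lambda h(x+v)<b$. For large $n$ the point $(1-\lambda)y^n+\lambda(x+v)$ belongs to $\{h<b\}$. Hence

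$$\|(1-\lambda)(y^n-x)+\lambda v\|\le t.$$

If $n_k$ and $\xi_k$ satisfy the hypotheses of (1), it follows that $\limsup_k\langle\xi_k,v\rangle\le t$. This holds for every $v$, and so for all real multiples of a given $v$. Therefore $\langle\xi_k,v\rangle\to0$. ∎

If $(x,t)$ is a jump of $f$, we can choose points $y^n$ such that

$$0<\|y^n-x\|<t,\qquad \|y^n-x\|\to t,\qquad D_f(y^n,x)\to\nu_f(x,t-).\tag{2}$$

We call such a sequence *associated with the jump*. The lemma, applied to $h=D_f(\cdot,x)$, shows that *$x$ is a flat center of every associated sequence*.

**3.3** The *Chebyshev radius* of a nonempty bounded set $L$ is $\inf_{z\in B}\sup_{y\in L}\|y-z\|$. The points $z$ which attain this infimum are the *Chebyshev centers* of $L$.

A set is *Haar null* if it lies in a Borel set all of whose translates are null for some fixed Borel probability measure. Countable unions of Haar null sets are Haar null [1, Chapter 6]. Matoušková [12] proved that, in a separable reflexive space, every closed convex set with empty interior is Haar null.

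**Theorem.** *Let $f$ be admissible.*

*(i) The set $E_f$ is covered by countably many closed convex sets with empty interior. In particular, it is meager and Haar null. Moreover, only countably many numbers $t$ occur in jumps $(x,t)$ of $f$.*

*(ii) If no sequence in $B$ has two different flat centers, and in particular if $B$ is uniformly convex, then $f$ has only countably many jumps.*

**Proof.** Let $\mathcal H$ be the countable family of functions $f-\zeta-c$, where $c$ is rational and $\zeta$ runs through a countable dense subset of $B^*$.

Let $(x,t)$ be a jump, with associated sequence $\{y^n\}$. Put $a=\nu_f(x,t-)$, $b=\nu_f(x,t)$ and $\varepsilon=(b-a)/4$. We assign to this jump a function $h\in\mathcal H$ such that

$$\Big|h(y)-D_f(y,x)+\frac{a+b}2\Big|<\varepsilon\qquad\text{for all }y\in\mathbb B(x,t).$$

Since $a\ge0$, we obtain

$$h(x)<0,\qquad h>\varepsilon\ \text{ on }\mathbb S(x,t),\qquad h(y^n)\le0\ \text{ for large }n.\tag{3}$$

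By Lemma 3.2, the set $L_h=\{h\le0\}$ lies in $\mathbb B(x,t)$. It contains a tail of $\{y^n\}$, so by Lemma 3.1(i) it lies in no ball of smaller radius. Thus $t$ is the Chebyshev radius of $L_h$, and $x$ is one of its Chebyshev centers.

(i) The set of Chebyshev centers of $L_h$ is $\bigcap_{y\in L_h}\mathbb B(y,t)$, which is closed and convex. If it contained a ball $\mathbb B(z,\rho)$ with $\rho>0$, then $L_h$ would lie in $\mathbb B(z,t-\rho)$, which is impossible. As $\mathcal H$ is countable, (i) follows.

(ii) Suppose that the same $h$ is assigned to a jump $(x',t')$. Then $t'=t$ and $L_h\subseteq\mathbb B(x',t)$. Together with Lemma 3.1(i), this gives $\|y^n-x'\|\to t$.

By (3) for the second jump, $h(x')<0$ and $h>\varepsilon'$ on $\mathbb S(x',t)$ for some $\varepsilon'>0$. Lemma 3.2 now shows that $x'$ is a flat center of $\{y^n\}$. Hence $x'=x$. The assignment is therefore injective. ∎

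## 4 Prescribing the exceptional set

**4.1** We begin with a converse of Lemma 3.2. Its second part locates the places where the function constructed is steep. This will allow us to exclude unwanted jumps.

**Lemma.** *Let $x$ be a flat center of $\{y^n\}$ with radius $t$, and suppose that $\|y^n-x\|<t$ for all $n$. Then there is a convex $C^1$ function $g:B\to[0,\infty)$ with the following properties.*

*(i) It vanishes on $\mathbb B(x,t/2)$ and at every $y^n$, and $g(y)\ge1$ whenever $\|y-x\|\ge t$.*

*(ii) If $g$ is not Lipschitz on a bounded set $W$, then there are points $w^k\in W$, indices $n_k\to\infty$ and unit functionals $\xi_k$ such that*

$$\langle\xi_k,y^{n_k}-x\rangle\to t,\qquad \liminf_k\langle\xi_k,w^k-x\rangle\ge t.\tag{4}$$

*No point occurs infinitely often among the $w^k$.*

**Proof.** We may assume that $x=0$ and $t=1$. For a unit functional $\xi$, put

$$\sigma(\xi)=\max\Big\{\frac12,\ \sup_n\langle\xi,y^n\rangle\Big\}\le1.$$

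Suppose that $\sigma(\xi_k)\to1$. Then $\langle\xi_k,y^{n_k}\rangle\to1$ for suitable indices $n_k$, and $n_k\to\infty$ because $\|y^n\|<1$ for each $n$. By (1), $\xi_k\to0$ weakly. Applied to constant sequences, this shows that $\sigma(\xi)<1$ for every unit $\xi$.

For $k\ge1$ define

$$K_k=\{y\in B:\langle\xi,y\rangle\le\sigma(\xi)\text{ for all unit }\xi\text{ with }\sigma(\xi)\ge1-2^{-k}\}.$$

These closed convex sets increase with $k$, and they contain $\mathbb B(0,1/2)$ and all $y^n$.

Suppose that $w^k\notin K_k$ for every $k$. Then there are unit functionals $\xi_k$ with $\langle\xi_k,w^k\rangle>\sigma(\xi_k)\ge1-2^{-k}$. By the first paragraph, (4) holds and $\xi_k\to0$ weakly. Consequently, $\{w^k\}$ has no norm convergent subsequence.

It follows that each point of $B$ has a neighborhood contained in some $K_k$. Hence the sum

$$g(y)=\sum_{k=1}^\infty4^{k+1}d(y,K_k)^2$$

is locally finite. By (F3), $g$ is convex and of class $C^1$. It vanishes on $K_1$.

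Let $\|y\|\ge1$, and let $\xi$ be a unit functional which norms $y$. There is $k\ge1$ with $2^{-k-1}<1-\sigma(\xi)\le2^{-k}$. For every $w\in K_k$,

$$|y-w|\ge\langle\xi,y-w\rangle\ge1-\sigma(\xi)>2^{-k-1}.$$

Thus $g(y)\ge1$, which proves (i).

On $K_k$ the function $g$ coincides with a finite sum, which is Lipschitz on bounded sets. So a set $W$ as in (ii) is contained in no $K_k$. Choosing $w^k\in W\setminus K_k$ proves (ii). ∎

**4.2** The next result turns such functions into jumps and shows how to superpose them.

**Lemma.** *(i) Let $F$ and $g\ge0$ be admissible. Suppose that*

$$\|y^n-x\|\to t>0,\qquad g(x)=g(y^n)=0\ \text{ for all }n,\qquad g\ge1\ \text{ on }\mathbb S(x,t).\tag{5}$$

*If $M>\sup_nD_F(y^n,x)$, then $(x,t)$ is a jump of every admissible $f$ which equals $F+Mg$ on $\mathbb B(x,t)$.*

*(ii) Let $f_0$ be a $C^1$ Bregman function which is bounded on bounded sets. For $j=1,2,\dots$ (finitely or infinitely many indices), let $C_j$ be a nonempty compact set, $t_j>0$, $\{y^{j,n}\}_n$ a sequence, and $g_j\ge0$ a convex $C^1$ function. Assume that:*

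*(S1) Condition (5) holds for $g_j$, $t_j$, $\{y^{j,n}\}_n$ and every $x\in C_j$.*

*(S2) The function $g_j$ vanishes on $\mathbb B(0,j)$, and on $\mathbb B(x,t_i)$ whenever $i<j$ and $x\in C_i$.*

*(S3) For $i<j$, the function $g_i$ is bounded on $\{y^{j,n}\}_n$.*

*Then there are numbers $M_j\ge1$ such that $f=f_0+\sum_jM_jg_j$ is a $C^1$ Bregman function with a jump at $(x,t_j)$ for every $j$ and every $x\in C_j$.*

**Proof.** (i) The point $x$ minimizes $g$, so $g'(x)=0$. Hence $D_f(\cdot,x)=D_F(\cdot,x)+Mg$ on $\mathbb B(x,t)$, and $\nu_f(x,t)\ge M$.

Let $0<s<t$. For large $n$, the segment $[x,y^n]$ meets $\mathbb S(x,s)$ at a point $w$. By convexity, $g(w)=0$ and $D_F(w,x)\le D_F(y^n,x)$. Therefore $\nu_f(x,t-)\le\sup_nD_F(y^n,x)<M$.

(ii) We choose the $M_j$ recursively. Put $F_j=f_0+\sum_{i<j}M_ig_i$. By (S3), $F_j$ is bounded on the bounded sequence $\{y^{j,n}\}_n$. Both $F_j$ and $F_j'$ are bounded on the compact set $C_j$. So we may take

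$$M_j=1+\sup\{D_{F_j}(y^{j,n},x):x\in C_j,\ n\text{ arbitrary}\}.$$

By (S2), only finitely many terms of $f$ are nonzero on each bounded set. Thus $f$ is a $C^1$ Bregman function by (F1). Also $f=F_j+M_jg_j$ on $\mathbb B(x,t_j)$ for $x\in C_j$, and (i) applies. ∎

**4.3** We can now characterize the exceptional sets.

**Theorem.** *Let $B$ be separable, infinite dimensional, uniformly convex and uniformly smooth. For $A\subseteq B$ the following statements are equivalent:*

*(i) The set $A$ is countable.*

*(ii) There is a Bregman function $f:B\to\mathbb R$ of class $C^1$ with $E_f=A$.*

*(iii) There is an admissible function $f$ with $E_f=A$.*

**Proof.** Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 3.3. We prove that (i) implies (ii). Put $f_0=\|\cdot\|^2$. If $A=\emptyset$, take $f=f_0$. Otherwise, let $A=\{x^1,x^2,\dots\}$. We proceed in three stages.

(I) *An almost biorthogonal system.* Choose unit functionals $\varphi_n$ which vanish on the first $n$ terms of a dense sequence in $B$. They tend weakly to zero. Choose unit vectors $u^n$ with $\langle\varphi_n,u^n\rangle=1$. After passing to a subsequence, $u^n\to u$ weakly.

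Select $n_1<n_2<\cdots$ so that $|\langle\varphi_{n_k},u\rangle|\le\frac1{2k}$ and, for $i<k$,

$$|\langle\varphi_{n_k},u^{n_i}\rangle|\le\frac1k,\qquad |\langle\varphi_{n_i},u^{n_k}-u\rangle|\le\frac1{2i}.$$

After relabeling, we have

$$|\langle\varphi_n,u^m\rangle|\le\frac1n\qquad\text{for }m\ne n.\tag{6}$$

Since $B^*$ is uniformly convex,

$$\|\xi_k\|\le1,\quad\langle\xi_k,u^{n_k}\rangle\to1\quad\Longrightarrow\quad\|\xi_k-\varphi_{n_k}\|\to0.\tag{7}$$

In particular, $0$ is a flat center of $\{u^n\}$.

(II) *Construction of $f$.* Let $N_1,N_2,\dots$ be disjoint infinite sets of positive integers. Choose $t_j$ recursively so that $\mathbb B(x^j,t_j/2)$ contains $\mathbb B(0,j)$ and all $\mathbb B(x^i,t_i)$ with $i<j$. Put

$$y^{j,n}=x^j+t_j\Big(1-\frac1n\Big)u^n,\qquad n\in N_j.$$

Let $g_j$ be given by Lemma 4.1 for this sequence and its flat center $x^j$. Then (S1) and (S2) hold with $C_j=\{x^j\}$.

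Suppose that (S3) fails for some $i<j$. Then $g_i$ is not Lipschitz on $\{y^{j,m}:m\in N_j\}$. By (4) and (7), there are $n_k\in N_i$ with $n_k\to\infty$, and $m_k\in N_j$, such that

$$\liminf_k\langle\varphi_{n_k},y^{j,m_k}-x^i\rangle\ge t_i.$$

However, $\langle\varphi_{n_k},x^j-x^i\rangle\to0$, and $\langle\varphi_{n_k},u^{m_k}\rangle\to0$ by (6). This contradiction proves (S3).

Lemma 4.2 now gives a $C^1$ Bregman function $f=f_0+\sum_jM_jg_j$ with $A\subseteq E_f$.

(III) *There are no other jumps.* Let $(x,t)$ be a jump of $f$, with associated sequence $\{z^m\}$. Put

$$\bar z^m=x+t\,\frac{z^m-x}{\|z^m-x\|}.$$

Then $\|\bar z^m-z^m\|\to0$, while

$$\liminf_m\,[f(\bar z^m)-f(z^m)]\ge\nu_f(x,t)-\nu_f(x,t-)>0.$$

So $f$ is not Lipschitz on the bounded set $W$ of all points $z^m$ and $\bar z^m$. On $W$, the function $f_0$ is Lipschitz and only finitely many $g_j$ are nonzero. Hence some $g_j$ is not Lipschitz on $W$.

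Apply Lemma 4.1(ii) to this $g_j$. Each $w^k$ equals $z^{m_k}$ or $\bar z^{m_k}$ for some $m_k$. We have $m_k\to\infty$, because no point is repeated infinitely often. Writing $v^k=y^{j,n_k}$, we obtain

$$\langle\xi_k,v^k-x^j\rangle\to t_j,\qquad\liminf_k\langle\xi_k,z^{m_k}-x^j\rangle\ge t_j.\tag{8}$$

By (2), the numbers $f(z^m)$ are bounded. Since $0\le g_j\le f$, there is $\lambda\in(0,1)$ with $\lambda g_j(z^m)<1$ for all $m$. Put $\bar v^k=(1-\lambda)v^k+\lambda z^{m_k}$. As $g_j(v^k)=0$, convexity gives $g_j(\bar v^k)<1$.

Thus both $v^k$ and $\bar v^k$ lie in $\mathbb B(x^j,t_j)$. By (8), the distance from their midpoint to $x^j$ tends to $t_j$. Uniform convexity yields $\|v^k-\bar v^k\|\to0$, and so $\|v^k-z^{m_k}\|\to0$.

Consequently, both $x^j$ and $x$ are flat centers of $\{z^{m_k}\}$. By Lemma 3.1(iii), $x=x^j\in A$. ∎

## 5 Prescribing the modulus at one point

**5.1** We now fix the point and show that a large class of functions are moduli.

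**Theorem.** *Let $B=\ell^p$ or $B=\mathcal L^p([0,1])$, where $1<p<\infty$, and let $q=p/(p-1)$. Let $m:[0,\infty)\to(0,\infty)$ be nondecreasing, continuous from the right, and constant on $[0,s_0]$ for some $s_0>0$. Then there is a Bregman function $f:B\to\mathbb R$ such that*

$$\nu_f(0,t)=m(t)\,t^q\qquad\text{for all }t\ge0.$$

**Proof.** Put $\gamma=m-m(0)$. In $\ell^p$, let $e^n$ be the coordinate unit vectors. In $\mathcal L^p$, let them be the normalized indicator functions of the intervals $I_n=(2^{-n},2^{1-n})$, $n\ge1$. For a unit functional $\xi$, write $\xi(n)=\langle\xi,e^n\rangle$. In both cases,

$$\sum_n|\xi(n)|^q\le1.\tag{9}$$

Let $r_n=n/(n+1)$, and let $\{\tau_n\}$ be a sequence of positive rationals in which every positive rational occurs infinitely often.

(I) *A convex function above the prescribed profile.* For $s\ge s_0$ and a unit functional $\xi$, define

$$\theta=\theta(s,\xi)=\sup\Big(\Big\{\frac1p\Big\}\cup\{r_n|\xi(n)|:\tau_n\le r_ns\}\Big).$$

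By (9) this supremum is attained, so $1/p\le\theta<1$. Put

$$a_{s,\xi}(y)=s^{q-1}\,\frac{\langle\xi,y\rangle-\theta s}{1-\theta},\qquad g(y)=\max\Big\{0,\ \sup_{s,\xi}\gamma(s)\,a_{s,\xi}(y)\Big\}.$$

The function $g$ is convex and lower semicontinuous, and it vanishes on $\mathbb B(0,s_0/p)$. If $\|y\|=s\ge s_0$ and $\xi$ norms $y$, then $a_{s,\xi}(y)=s^q$. Since $\gamma=0$ on $[0,s_0]$, it follows that

$$g(y)\ge\gamma(\|y\|)\,\|y\|^q\qquad\text{for all }y\in B.\tag{10}$$

We claim that $g$ is finite, and hence continuous. The inequality $a_{s,\xi}(y)>0$ forces $s<p\|y\|$ and $\langle\xi,y\rangle>s_0/p$. So if $g(y)=\infty$, there are pairs $(s_k,\xi_k)$ with $\langle\xi_k,y\rangle>s_0/p$ and $\theta(s_k,\xi_k)\to1$.

Then $|\xi_k(n_k)|\to1$ for some $n_k\to\infty$. By Hölder's inequality, the part of $\xi_k$ outside the support of $e^{n_k}$ tends to zero in norm. The part of $y$ on that support also tends to zero in norm. Thus $\langle\xi_k,y\rangle\to0$, a contradiction.

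(II) *An upper estimate.* We show that

$$g(\tau_ne^n)\le\gamma(\tau_n/r_n)\,\tau_n^q.\tag{11}$$

Fix $s$ and $\xi$. If $\tau_n\le r_ns$, then $\tau_n|\xi(n)|\le\theta s$, so $a_{s,\xi}(\tau_ne^n)\le0$.

Now let $\tau_n>r_ns$. In this case

$$|\xi(n)|^q\le q(1-\theta).\tag{12}$$

Indeed, if $\theta=1/p$, the right-hand side is $1$. If $\theta>1/p$, then $|\xi(l)|\ge\theta$ for some $l\ne n$, and (9) gives $|\xi(n)|^q\le1-\theta^q\le q(1-\theta)$.

Put $w=\tau_n/s$. By Young's inequality, the bound $p\theta\ge1$ and (12),

$$\theta+(1-\theta)w^q\ge(p\theta)^{1/p}\big(q(1-\theta)\big)^{1/q}w\ge|\xi(n)|\,w.$$

This implies $a_{s,\xi}(\tau_ne^n)\le\tau_n^q$. Since $\gamma(s)\le\gamma(\tau_n/r_n)$, we obtain (11).

(III) *Smoothing.* We average $g$ over linear maps which barely move the points $\tau_ne^n$. Choose $\rho_n>0$ so that $g\le g(\tau_ne^n)+1/n$ on $\mathbb B(\tau_ne^n,\rho_n)$.

Let $\Phi$ be a countable set of unit functionals which separates the points of $B$, and each of whose members is nonzero on at most one $e^n$. In $\ell^p$, take the coordinate functionals. In $\mathcal L^p$, take the normalized indicator functions of the subintervals of the $I_n$ with rational endpoints.

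Let $V$ be a countable dense subset of the unit sphere, and enumerate $\Phi\times V$ as $(\varphi_i,v^i)$, $i\ge1$. We can choose $c_i\in(0,2^{-i}]$ so that $c_i\tau_n|\langle\varphi_i,e^n\rangle|\le2^{-i}\rho_n$ for all $n$. Let $\omega_i$ be independent random variables, uniformly distributed on $[-1,1]$, and put

$$Ty=y+\sum_ic_i\,\omega_i\,\langle\varphi_i,y\rangle\,v^i,\qquad G(y)=\mathbb E\,g(Ty).$$

For fixed $y$, the point $Ty$ ranges over a compact set, so $G$ is finite. It is convex, and lower semicontinuous by Fatou's lemma. Hence it is continuous. Since $\|T\|\le2$, it vanishes near $0$. Jensen's inequality and the choice of the $c_i$ give

$$G\ge g,\qquad G(\tau_ne^n)\le g(\tau_ne^n)+\frac1n.\tag{13}$$

We check that $G$ is Gâteaux differentiable at each $y\ne0$. Given $v\in V$, choose $i$ with $v^i=v$ and $\langle\varphi_i,y\rangle\ne0$. Conditionally on the variables other than $\omega_i$, the point $Ty$ is uniformly distributed on a nondegenerate segment parallel to $v$. A convex function of one variable is differentiable almost everywhere. So, almost surely, $g$ has a two-sided derivative at $Ty$ in the direction $v$.

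As $V$ is countable and dense in the sphere and $g$ is locally Lipschitz, $g$ is almost surely Gâteaux differentiable at $Ty$. For $z\in B$ and $0<|\lambda|\le1$,

$$g(Ty)-g(T(y-z))\le\frac{g(Ty+\lambda Tz)-g(Ty)}\lambda\le g(T(y+z))-g(Ty).$$

The outer terms are bounded random variables. By dominated convergence, $G$ has a two-sided derivative at $y$ in every direction. Thus $G$ is admissible.

(IV) *Conclusion.* By (F1) and (F2), $f=m(0)\|\cdot\|^q+G$ is a Bregman function, and $D_f(\cdot,0)=f$. From (10) and (13) we get $\nu_f(0,t)\ge m(t)t^q$ for all $t$.

If $t>0$ is rational, then (11) and (13) give

$$\nu_f(0,t)\le m(t/r_n)\,t^q+\frac1n$$

for infinitely many $n$. Since $m$ is continuous from the right, $\nu_f(0,t)=m(t)t^q$. Both sides are continuous from the right in $t$, so the equality holds for all $t\ge0$. ∎

**5.2** This determines the possible sets of jump radii.

**Corollary.** *Let $B$ be as in Theorem 5.1. A set $S\subseteq(0,\infty)$ is the set of discontinuities of $\nu_f(0,\cdot)$ for some Bregman function $f:B\to\mathbb R$ if and only if $S$ is countable and bounded away from zero.*

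**Proof.** Necessity follows from Lemma 2.2. If $S=\{s_1,s_2,\dots\}$, apply Theorem 5.1 to $m(t)=1+\sum_{k:\,s_k\le t}2^{-k}$. ∎

For example, a Bregman function on Hilbert space can have a modulus which jumps at every rational $t\ge1$. Taking for $m$ a shifted Cantor function, one also obtains moduli which are continuous but not locally absolutely continuous.

**5.3** In $\ell^p$, a single jump forces the modulus to grow at least like $t^q$.

**Proposition.** *Let $f$ be admissible on $\ell^p$, $1<p<\infty$, and let $(x,s)$ be a jump of height $\Delta=\nu_f(x,s)-\nu_f(x,s-)$. Then*

$$\nu_f(x,t)\ge p^{1-q}\,\Delta\,(t/s)^q\qquad\text{for all }t>p^{1/p}s.$$

*Consequently, Theorem 5.1 fails in $\ell^p$ for every exponent smaller than $q$.*

**Proof.** Let $\{y^n\}$ be associated with the jump. The norming functionals of $y^n-x$ tend weakly to zero. By their explicit form in $\ell^p$, the vectors $y^n-x$ tend to zero coordinatewise.

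Let $\|z-x\|=t$, and put $\lambda=p^{q-1}(s/t)^q\in(0,1)$. Then $\lambda^pt^p=p\lambda s^p$, so

$$\|(1-\lambda)(y^n-x)+\lambda(z-x)\|^p\to\big[(1-\lambda)^p+p\lambda\big]s^p>s^p.$$

Convexity of $D_f(\cdot,x)$ now gives

$$\nu_f(x,s)\le(1-\lambda)\,\nu_f(x,s-)+\lambda D_f(z,x).$$

Hence $D_f(z,x)\ge\Delta/\lambda$, which is the asserted bound. For the last statement, take $m$ bounded and discontinuous. ∎

## 6 The role of the norm

**6.1** The class of Bregman functions does not change when the norm is replaced by an equivalent one, but the moduli do. The next result identifies the relevant property of the norm.

**Theorem.** *Suppose that the separable reflexive space $B$ carries at least one Bregman function $f_0:B\to\mathbb R$.*

*(i) There is a Bregman function $f:B\to\mathbb R$ with $E_f\ne\emptyset$ if and only if some sequence in $B$ has a flat center.*

*(ii) There is a Bregman function $f:B\to\mathbb R$ with $E_f$ uncountable if and only if some sequence in $B$ has two different flat centers. In that case $E_f$ can contain a nondegenerate segment.*

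**Proof.** The conditions are necessary by Section 3.2 and Theorem 3.3(ii).

For sufficiency, let $x$ and $x'$ be flat centers of $\{y^n\}$, with $x=x'$ in case (i) and $x\ne x'$ in case (ii). By Lemma 3.1(ii), they have the same radius $t$, and we may assume that $\|x-x'\|\le t/4$. After a dilation about $x$, we may also assume that $f_0$ is bounded on $\mathbb B(x,t)$.

Choose positive numbers $\kappa_n\to0$ such that $\|y^n-x\|$ and $\|y^n-x'\|$ are at most $t+\kappa_n$. After discarding finitely many terms, $\lambda_n=2\kappa_n/t<1$. Put $\bar y^n=(1-\lambda_n)y^n+\lambda_nx$. The distance from $\bar y^n$ to either center is at most

$$(1-\lambda_n)(t+\kappa_n)+\lambda_n\frac t4\le t-\frac{\kappa_n}2<t.$$

Both points remain flat centers of $\{\bar y^n\}$. Let $g$ be the sum of the two functions which Lemma 4.1 provides for them.

Let $z\in[x,x']$. Then $\|\bar y^n-z\|\to t$ and $g(z)=g(\bar y^n)=0$. Each point of $\mathbb S(z,t)$ is at distance at least $t$ from $x$ or from $x'$, so $g\ge1$ on this sphere.

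Since $f_0$ is bounded on $\mathbb B(x,t)$, its derivative is bounded on $\mathbb B(x,t/2)$. Hence $D_{f_0}(\bar y^n,z)$ is bounded uniformly in $n$ and $z$. By Lemma 4.2(i), for large $M$ the Bregman function $f_0+Mg$ has a jump at $(z,t)$ for every $z\in[x,x']$. ∎

**6.2** For the usual norm $\|\cdot\|_2$ of $\ell^2$, the exceptional sets are the countable sets. The other two kinds of behavior allowed by Theorem 6.1 occur for norms arbitrarily close to it.

**Theorem.** *Let $\varepsilon>0$.*

*(i) If $\ell^2$ has the norm $\|y\|=\|y\|_2+\varepsilon|y_1|$, then $E_f=\emptyset$ for every admissible $f$.*

*(ii) If $\ell^2$ has the norm $\|y\|=\max\{\|y\|_\infty,\ \|y\|_2/(1+\varepsilon)\}$, then every $\sigma$-compact set is contained in $E_f$ for some Bregman function $f:\ell^2\to\mathbb R$ of class $C^1$.*

**Proof.** (i) Given $u\ne0$, choose $\sigma\in\{-1,1\}$ with $\sigma u_1=|u_1|$. The functional $u/\|u\|_2+\varepsilon\sigma e^1$ has dual norm one and norms $u$. Its first coordinate has absolute value at least $\varepsilon$. So no sequence has a flat center, and by Section 3.2 there are no jumps.

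(ii) Write the given set, which we may assume nonempty, as $\bigcup_jC_j$ with each $C_j$ compact and nonempty. Let $N_1,N_2,\dots$ be disjoint infinite sets of positive integers. We apply Lemma 4.2(ii) with $f_0=\|\cdot\|_2^2$.

At the $j$-th step, put

$$R=\max_{x\in C_j}\|x\|_2,\qquad\kappa_n=\frac1n+\max_{x\in C_j}|x_n|.$$

Then $\kappa_n\le R+1$, and $\kappa_n\to0$ by compactness. Take $t=t_j\ge(R+1)\max\{4,1/\varepsilon\}$ and define

$$g_j(y)=(\|y\|_2-t)_+^2+\sum_{n\in N_j}\kappa_n^{-2}\,(|y_n|-t+2\kappa_n)_+^2+\sum_{n\notin N_j}\Big(|y_n|-\frac t2\Big)_+^2,$$

$$y^{j,n}=(t-2\kappa_n)\,e^n\qquad(n\in N_j).$$

Since $t-2\kappa_n\ge t/2$, the sums are locally finite. So $g_j$ is convex and of class $C^1$. It vanishes whenever $\|y\|_2\le t/2$. Thus (S2) holds if $t_j$ is large enough.

Let $x\in C_j$. Then $g_j(x)=g_j(y^{j,n})=0$. Also $\|y^{j,n}-x\|_\infty\to t$ and $\|y^{j,n}-x\|_2\le t+R<(1+\varepsilon)t$. Hence $\|y^{j,n}-x\|\to t$.

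Suppose that $\|y-x\|=t$. If $\|y-x\|_2=(1+\varepsilon)t$, then $\|y\|_2\ge t+1$, and the first term of $g_j(y)$ is at least $1$. Otherwise $|y_n-x_n|=t$ for some $n$. Then $|y_n|\ge t-\min\{\kappa_n,R\}$, and the term with index $n$ is at least $1$. This proves (S1).

Finally, if $i<j$ and $n\in N_j$, then $n\notin N_i$, so $g_i(y^{j,n})\le2t_j^2$. This proves (S3). ∎

## 7 Comments

**7.1** Theorem 6.2 shows that the conclusion of Theorem 4.3 is not preserved under equivalent renormings. It also limits improvements of Theorem 3.3(i). Every Borel probability measure on $\ell^2$ is concentrated on a $\sigma$-compact set. So, for James's norm and any given Gaussian measure, some Bregman function has a discontinuous modulus at almost every point. Thus "Haar null" cannot be replaced by "null for every nondegenerate Gaussian measure".

**7.2** In [5], the conjecture was proposed as a way of proving that every Bregman function is *regularly convex*. This means that $D_f(y,x)\ge\eta(x,\|y-x\|)$ for a function $\eta$ such that $\eta(x,\cdot)$ is finite and continuous, $\eta(x,0)=0$, $\eta(x,1)>0$, and $\eta(x,ct)\ge c\,\eta(x,t)$ for $c\ge1$. That conclusion survives our examples. It follows from the standard device of passing to a convex minorant (cf. [6]), for which we claim no novelty. Put

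$$\eta(x,t)=\int_0^t\min\Big\{1,\frac{\nu_f(x,s)}s\Big\}\,ds.$$

The integrand is nondecreasing by Lemma 2.2(i), and positive by the second defining property of Bregman functions. So $\eta(x,\cdot)$ is a continuous convex minorant of $\nu_f(x,\cdot)$ with all the required properties.

**7.3** The weak convergence statements in Theorems 4.3 and 5.7 of [5] assume that $f'$ is sequentially weakly-to-weak* continuous. If this holds on all of $B$, then reflexivity and the uniform boundedness principle show that $f'$, and hence $f$, is bounded on bounded sets. By Lemma 2.2(ii), the conjecture is true for these functions. Our results therefore leave those convergence theorems intact. They show that continuity of the modulus does not follow from the axioms of a Bregman function, even for $C^1$ functions on a Hilbert space.
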